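# Distinct Correlation Spectra with Equal Inverse Moments: Thresholds for One-sided Correlated Complex Gaussian Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf S_m=\mathbf H^*\mathbf\Lambda\mathbf H$, where $\mathbf H$ has $m$ columns of i.i.d. standard complex Gaussian entries and $\mathbf\Lambda$ has an infinite summable spectrum $\theta_1\ge\theta_2\ge\cdots>0$. This paper asks whether the inverse moments of one order, known for every $m$, determine the spectrum. The answer depends on how fast the spectrum decays. The numbers $b_m=\mathbb E\,\mathsf{Tr}\,\mathbf S_m^{-1}$ determine it if $b_{m+1}\le\exp(b_m^\alpha)$ infinitely often for some $\alpha<1$. The exponent is sharp: every sequence with $b_1\ge50$ and $b_{m+1}\ge\exp(b_m)$ is shared by a continuum of spectra. Higher orders fail much earlier. The second inverse moments determine $\theta_k=e^{-\gamma k^2}$ if $\gamma<1$ and do not if $\gamma>1$. For each order $r\ge3$ we locate the corresponding transition within a factor $\pi^2/4$. The first-order uniqueness theorem holds for all entire functions with positive coefficients, and contains the Miles–Williamson solution of the Rényi–Vincze problem as the case $b_m=m$.

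## I. Introduction and basic assumptions

Inverse moments of Gram matrices measure the performance of linear estimators and of covariance estimates. For $\mathbf S_m=\mathbf H^*\mathbf\Lambda\mathbf H$ with an $n\times m$ complex Gaussian $\mathbf H$, they are explicit functions of the spectrum of $\mathbf\Lambda$. Marzetta, Tucci and Simon [1] computed the first inverse moment. Elkhalil, Kammoun, Al-Naffouri and Alouini [2] obtained the orders $r\le\min(m,n-m)$. They applied them to the best linear unbiased estimator (BLUE), the linear minimum mean square error (LMMSE) estimator, and the exponentially weighted sample correlation matrix.

Positive moments are also used in the opposite direction, to infer a spectrum [3]. It is natural to ask whether inverse moments carry the same information. The question is most delicate for $n=\infty$, which is the steady state of a weighted sample correlation matrix. Every inverse moment is then finite, and each order supplies one number for every $m\ge1$.

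This question turns out to contain a problem from function theory. Rényi and Vincze asked whether $e^t$ is the only entire function $f=\sum a_jt^j$, with $a_0=1$ and positive coefficients, for which every integral $c_j=\int_0^\infty a_jt^j/f(t)\,dt$ equals $1$. After partial results [4], [5], Miles and Williamson [6] proved that it is. Motivated by balanced embeddings, Sun [7] proved uniqueness for the sequences $(1-\beta,1,1,\dots)$. We are not aware of an earlier criterion for general sequences $(c_j)$, or of an example of non-uniqueness.

In this paper, we give such a criterion and show that its exponent cannot be improved. For first inverse moments, ambiguity is possible, but only for spectra that decay like the reciprocal of a tower of exponentials. For higher orders, it already occurs at the rate $e^{-\gamma k^2}$. Section II states the results, Section III gives applications, and Section IV concludes. The longer proofs are in the appendices.

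*Notations:* $\mathbb N=\{0,1,\dots\}$. Bold letters denote vectors and matrices, $\mathbf A^*$ is the conjugate transpose, $\mathsf{Tr}$ is the trace, and $|\cdot|$ is the Euclidean norm. For a law $p$ on $\mathbb N$, we write $p\{>k\}=\sum_{j>k}p(j)$, and similarly for other inequalities. We set $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=e^{\mathrm{Tow}(k)}$.

## II. Identifiability from the inverse moments

**Definition 1.** A *model* consists of a number $z\ge0$ and a summable sequence $\theta_1\ge\theta_2\ge\cdots>0$ of length $n\le\infty$, where $n=\infty$ or $z>0$. With independent $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$, put
$$\mathbf S_m=\sum_k\theta_k\mathbf h_k\mathbf h_k^*,\qquad b_m^{(r)}=\mathbb E\,\mathsf{Tr}(\mathbf S_m+z\mathbf I_m)^{-r},\qquad b_m=b_m^{(1)}.$$
The model is *$r$-identifiable* if no other model has the same $b_m^{(r)}$ for all $m\ge1$.

### A. From Inverse Moments to Entire Functions

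Let $\mathcal E$ be the class of entire functions $F=\sum_{j\ge0}a_jt^j$ with all $a_j>0$. A model is encoded by
$$f(t)=e^{zt}\prod_k(1+\theta_kt)\in\mathcal E. \tag{1}$$
For $F\in\mathcal E$, $u\in\mathbb R$ and $k\ge1$, define
$$p_u^F(j)=\frac{a_je^{ju}}{F(e^u)},\qquad L_k(F)=\int_{\mathbb R}p_u^F(k)\,du,$$
$$c_j^{(r)}(F)=\int_0^\infty\frac{a_jt^{j+r-1}}{F(t)}\,dt=\frac{a_j}{a_{j+r}}L_{j+r}(F),\qquad c_j=c_j^{(1)}. \tag{2}$$
These integrals are finite. The law $p_u^F$ increases stochastically with $u$, and each $p_u^F(k)$ is log-concave in $u$.

**Lemma 1.** For every model, $b_m=\sum_{j<m}c_j(f)$. More generally,
$$(r-1)!\,b_m^{(r)}=\sum_{i=0}^{r-1}(-1)^i\binom{r-1}{i}\sum_{0\le j<m-i}c_j^{(r)}(f).$$
Hence the sequences $(b_m^{(r)})_{m\ge1}$ and $(c_j^{(r)}(f))_{j\ge0}$ determine each other.

*Proof.* Let $T=\mathbf x^*(\mathbf S_m+z\mathbf I_m)^{-1}\mathbf x$, with an independent $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$. We first show that
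$$\mathbb P(T>t)=\sum_{j<m}a_jt^j/f(t). \tag{3}$$
For finite $n$ this is the formula of Gao, Smith and Clark [8]. We include a derivation.

Suppose first that $z=0$ and $m\le n<\infty$. The vector $\mathbf S_m^{-1/2}\mathbf x$ has density $\pi^{-m}\mathbb E[\det\mathbf S_m\,e^{-\mathbf v^*\mathbf S_m\mathbf v}]$. By unitary invariance and the Cauchy–Binet formula, $T$ has density
$$\frac{t^{m-1}}{(m-1)!}\mathbb E\big[\det\mathbf S_m\,e^{-t[\mathbf S_m]_{1,1}}\big]=\frac{t^{m-1}}{f(t)}\sum_{|A|=m}\prod_{i\in A}\theta_i\sum_{k\in A}\frac1{1+\theta_kt}.$$
This is the density of the $m$th smallest of independent variables with survival functions $1/(1+\theta_kt)$, which gives (3). In general, keep at most the first $K$ eigenvalues, append $K$ eigenvalues equal to $z/K$, and let $K\to\infty$. The matrices converge in probability, and the functions (1) converge locally uniformly.

Integrating (3) gives the case $r=1$. Now let $P_m(t,s)$ be (3) with $z+s$ in place of $z$, and put $P_m=0$ for $m\le0$. Then $-\partial_sP_m=t(P_m-P_{m-1})$. Moreover $P_m(t,s)\le P_m(t,0)$, which decays faster than any power of $t$. Differentiate $r-1$ times under the integral and let $s\downarrow0$. ∎

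Suppose that $f=\sum a_jt^j$ and $g=\sum\tilde a_jt^j$ in $\mathcal E$ have the same sequence $c^{(r)}$. Define the probability densities
$$q_j^F(u)=\frac{p_u^F(j)e^{ru}}{c_j^{(r)}(F)}=\frac{p_u^F(j+r)}{L_{j+r}(F)}.$$
We use two independent Markov chains on the disjoint union $\mathbb N\sqcup\mathbb R$. The chain $X$ moves from $j\in\mathbb N$ to a real point with density $q_j^f$, and from $u\in\mathbb R$ to an integer with law $p_u^g$. The chain $Y$ is defined in the same way, with $f$ and $g$ exchanged.

Set $h(j)=a_j/\tilde a_j$ and $h(u)=f(e^u)/g(e^u)$. If $K(x,x')$ is the transition density of $X$, then that of $Y$ is
$$K(x,x')\,h(x')/h(x). \tag{4}$$
Thus $h(X_i)$ and $1/h(Y_i)$ are positive martingales. All two-step transitions between integers have positive probability. This gives a *maximum principle*: a function on $\mathbb N$ that is harmonic for $(X_{2i})$ or $(Y_{2i})$, and attains its maximum or minimum, is constant.

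### B. The First Inverse Moment

Non-uniqueness forces the two chains to pass each other in strict alternation.

**Proposition 1.** Let $f,g\in\mathcal E$ be non-proportional, with $c_j(f)=c_j(g)=c_j$ for all $j$. For suitable integer starting points, the event
$$I=\{X_i<Y_i<X_{i+2}\text{ for all }i\ge0\}$$
has positive probability.

*Proof.* See Appendix A. ∎

This alternation requires extremely fast growth.

**Proposition 2.** Under the assumptions of Proposition 1, $c_j\to\infty$. Moreover, for every $\alpha\in(0,1)$, we have $c_{j+1}>\exp(c_j^\alpha)$ for all large $j$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $f\in\mathcal E$ and $b_m=\sum_{j<m}c_j(f)$. Suppose that, for some $\alpha\in(0,1)$,
$$b_{m+1}\le\exp(b_m^\alpha)\quad\text{for infinitely many }m. \tag{5}$$
Then every $g\in\mathcal E$ with $c_j(g)=c_j(f)$ for all $j$ is a constant multiple of $f$. In particular, every model satisfying (5) is $1$-identifiable.

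*Proof.* Otherwise, apply Proposition 2 with some $\alpha'\in(\alpha,1)$. It gives $b_m\sim c_{m-1}$, and then $b_{m+1}>\exp(c_{m-1}^{\alpha'})>\exp(b_m^\alpha)$ for all large $m$. ∎

The uniqueness theorems of [6] and [7] are the cases $b_m=m$ and $b_m=m-\beta$.

**Corollary 1.** If a model is not $1$-identifiable, then $z=0$, and there is $k_0$ such that $\theta_k\le1/\mathrm{Tow}(k-k_0)$ for all large $k$.

*Proof.* We have $b_m\to\infty$, and (5) fails for $\alpha=1/2$. Hence $x_m=\sqrt{b_m}/4$ eventually satisfies $x_{m+1}\ge e^{x_m}$. It follows that $b_m/m\ge x_m\ge\mathrm{Tow}(m-m_0)$ for some $m_0$ and all large $m$. This excludes $z>0$, for which $b_m\le m/z$.

Finally, $\mathbf S_m\succeq\theta_{m+1}\mathbf W$, where $\mathbf W$ is complex Wishart with $m+1$ degrees of freedom. Since $\mathbb E\,\mathsf{Tr}\,\mathbf W^{-1}=m$, we get $\theta_{m+1}\le m/b_m$. ∎

Both statements are sharp.

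**Theorem 2.** Let $b_1\ge50$ and $b_{m+1}\ge\exp(b_m)$ for all $m\ge1$. For every $s\in[e^{-2},e^{-1}]$, there is a model with $z=0$ and $\sum_k\theta_k=s$ whose first inverse moments are exactly $(b_m)$. It satisfies $\theta_k\ge1/b_{k+1}$.

*Proof.* See Appendix C. ∎

### C. Higher Inverse Moments

Fix $r\ge2$ and $\gamma>0$, and consider a model with
$$z=0,\qquad\theta_1>\theta_2>\cdots,\qquad\log(\theta_k/\theta_{k+1})=2\gamma k+O(1). \tag{6}$$
The basic example is $\theta_k=e^{-\gamma k^2}$. By Corollary 1, all these models are $1$-identifiable.

At order $r$, the moments are nearly insensitive to an $r$-periodic perturbation of $\log a_k$. To preserve them exactly, the perturbation must grow like a power of $k$. It can be continued indefinitely if it grows more slowly than the logarithmic gaps in (6). The next two propositions quantify this competition.

**Proposition 3.** If $\gamma<8/r^3$, a model satisfying (6) is $r$-identifiable.

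*Proof.* See Appendix D. ∎

**Proposition 4.** If $\gamma>\frac2r\sin^2\frac\pi r$, a model satisfying (6) shares its sequence $(b_m^{(r)})_{m\ge1}$ with infinitely many other models having $z=0$.

*Proof.* See Appendix E. ∎

The ratio of the two constants is $\frac{r^2}4\sin^2\frac\pi r\le\frac{\pi^2}4$. For $r=2$ they coincide, which gives the following theorem.

**Theorem 3.** A model satisfying (6) is determined by its second inverse moments if $\gamma<1$, and is not if $\gamma>1$.

**Remark 1.** Two consecutive orders together always determine a model, because (2) gives $a_{j+1}/a_j=c_{j+1}^{(r)}/c_j^{(r+1)}$.

### D. Examples

1. Theorem 2 with $b_m=\mathrm{Tow}(m+2)$ gives a continuum of spectra with equal first inverse moments and $\theta_k\ge1/\mathrm{Tow}(k+3)$. Thus Theorem 1 is false for $\alpha=1$, and the height of the tower in Corollary 1 is correct up to an additive constant.
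2. The spectrum $\theta_k=\exp(-e^k)$ is $1$-identifiable.
3. The spectrum $\theta_k=e^{-2k^2}$ is $1$-identifiable, but is not $r$-identifiable for any $r\ge2$.

## III. Applications

### A. Linear Estimation

Consider $\mathbf y=\mathbf H\mathbf x+\mathbf w$, with $n<\infty$ observations, $m$ unknowns, and noise covariance $\mathbf\Sigma=\mathbf\Lambda^{-1}$.

*1) LMMSE.* If $\mathbf x$ has covariance $\sigma_x^2\mathbf I_m$, the average error is $b_m$ with $z=\sigma_x^{-2}$ [2]. By Corollary 1, the errors for $m=1,2,\dots$ at one unknown signal power determine that power, the number $n$, and the spectrum of $\mathbf\Sigma$.

*2) BLUE.* The average error is $b_m$ with $z=0$, and only $b_1,\dots,b_{n-1}$ are finite. This case lies outside Definition 1 and is elementary. These $n-1$ errors and the noise power $\mathsf{Tr}\,\mathbf\Sigma$ determine the spectrum, by the standard relative entropy argument for matrix scaling.

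Indeed, normalize two candidate polynomials (1) to be monic. Then $\xi_j=\log(\tilde a_j/a_j)$ vanishes for $j=n-1,n$, so (3) gives
$$\int_{\mathbb R}\sum_j\xi_j\big(p_u^g(j)-p_u^f(j)\big)e^u\,du=0.$$
The sum is the symmetrized relative entropy of $p_u^f$ and $p_u^g$. It must therefore vanish, and $f=g$.

### B. Sample Correlation Matrix

The exponential window of [2] has steady-state weights $\theta_k=(1-\lambda)\lambda^{k-1}$, with $0<\lambda<1$. Here $f(t)=(1+\theta_1t)f(\lambda t)$. Writing $I_j=\int_0^\infty t^j/f(t)\,dt$, this equation gives
$$\frac{a_j}{a_{j-1}}=\frac{\theta_1\lambda^{j-1}}{1-\lambda^j},\qquad\frac{I_j}{I_{j-1}}=\frac{\lambda^{-j}-1}{\theta_1}.$$
Frullani's integral gives $\theta_1I_0=\log(1/\lambda)$. Hence $c_j=\log(1/\lambda)/\theta_{j+1}$, and
$$b_m=\frac{\lambda(\lambda^{-m}-1)}{(1-\lambda)^2}\log\frac1\lambda.$$
By Theorem 1, no other nonincreasing summable window has these first inverse moments.

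## IV. Conclusion

Distinct infinite spectra can give complex Gaussian Gram matrices with the same inverse moment of a given order in every dimension. For the first order, this requires tower-type decay, and the exponent in condition (5) is sharp. For the second order and spectra of type (6), the transition occurs at $\gamma=1$. We have not decided the boundary case $\gamma=1$, or the exact transition for $r\ge3$.

## Appendix A: Proof of Proposition 1

We use the following form of Lévy's theorem [9, Sec. 4.6]. If uniformly bounded variables $\zeta_i$ converge a.s. to $\zeta$, and $\mathcal F_i\uparrow\mathcal F_\infty$, then $\mathbb E[\zeta_i\mid\mathcal F_i]\to\mathbb E[\zeta\mid\mathcal F_\infty]$ a.s.

*Step 1: Preservation of order.* Let $x,y$ be both integer states or both real states, with $h(x)<h(y)$. We claim that $X$ and $Y$, started from $x$ and $y$, keep their initial strict order forever with probability at least
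$$\psi(x,y)=1-h(x)/h(y).$$
The argument uses the determinant of Karlin and McGregor [10]. Suppose $x<y$; the other case is symmetric. By the martingale property and (4),
$$\psi(x,y)=\iint_{x'<y'}\big[K(x,x')K(y,y')-K(x,y')K(y,x')\big]\frac{h(y')}{h(y)}\psi(x',y'),$$
where integration is with respect to Lebesgue or counting measure. The kernel $K(x,x')$ equals $e^{xx'}$ times a positive function of $x$ and a positive function of $x'$. The bracket therefore lies between $0$ and its first term, so
$$\psi^+(x,y)\le\mathbb E[\psi^+(X_1,Y_1);\,X_1<Y_1].$$
Iterating and using $\psi^+\le1$ proves the claim.

*Step 2: Neither chain outruns all shifts of the other.* Start both chains at integers, and write $\hat X=(X_{2i})$ and $\hat Y=(Y_{2i})$. These chains are stochastically monotone.

Consider a shift-invariant event for one of them that is monotone in the coordinatewise order. Its probability is a monotone harmonic function of the starting point. This function has an extremum at $0$, so it is constant. By Lévy's theorem, the constant is $0$ or $1$.

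For sequences, write $v\ll w$ if, for every $s\in\mathbb Z$, we have $v_i<w_{i+s}$ for all large $i$. Apply the preceding observation first to $\{\hat X\ll w\}$ for fixed $w$. Then apply it to the event that $\hat Y$ belongs to $\{w:\mathbb P(\hat X\ll w)=1\}$. It follows that $\mathbb P(\hat X\ll\hat Y)$ is either $0$ for all starting points or $1$ for all of them.

By the maximum principle, the nonconstant function $h$ is not monotone on $\mathbb N$. There are thus integers $y<x$ with $h(x)<h(y)$, and Step 1 excludes the value $1$. Hence $\mathbb P(\hat X\ll\hat Y)=0$. In the same way, $\mathbb P(\hat Y\ll\hat X)=0$.

*Step 3: Alternation.* Start from integers with $h(x)<h(y)$. The martingales $h(X_i)$ and $1/h(Y_i)$ have finite limits. By Fatou's lemma, the product $\kappa$ of these limits has mean less than $1$, so $\mathbb P(\kappa<1)>0$.

Fix $s\in\mathbb Z$, and consider the event that $X_i-Y_{i+2s}$ eventually has one strict sign. By Step 1, its conditional probability, given the two paths up to times $i$ and $i+2s$, is at least $1-h(X_i)/h(Y_{i+2s})$. This bound tends to $1-\kappa$. By Lévy's theorem, the event occurs a.s. on $\{\kappa<1\}$.

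By Step 2, the eventual sign is not the same for every $s$. It therefore changes between some $s$ and $s+1$. The eventual order $Y_{i+2s}>X_i>Y_{i+2s+2}$ is impossible, since $\hat Y$ takes values in $\mathbb N$. So, with positive probability, $Y_{i+2s}<X_i<Y_{i+2s+2}$ for some $s$ and all large $i$. Countability and the Markov property allow us to restart the chains at suitable deterministic even times and integer states. This gives $\mathbb P(I)>0$. ∎

## Appendix B: Proof of Proposition 2

Start the chains as in Proposition 1, and merge them:
$$(Z_0,Z_1,\dots)=(X_0,Y_0,X_2,Y_2,\dots),\qquad(W_0,W_1,\dots)=(X_1,Y_1,X_3,Y_3,\dots).$$
On $I$, both sequences increase strictly. Let $f_i=f$ for even $i$ and $f_i=g$ for odd $i$. Put
$$p_u^i=p_u^{f_i},\qquad q_i=q_{Z_i}^{f_i},\qquad l_i=L_{Z_i+1}(f_i),$$
so that $q_i(u)=p_u^i(Z_i+1)/l_i$. Let $w_i(\tau)$ be the $\tau$-quantile of $q_i$.

Let $\mathcal F_i=\sigma(Z_0,\dots,Z_{i+1},W_0,\dots,W_{i-1})$. Given $\mathcal F_i$, the variables $W_i$ and $W_{i+1}$ are independent, with densities $q_i$ and $q_{i+1}$. The variable $Z_{i+2}$ is then drawn from $p_{W_i}^{i+1}$.

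All limits below hold a.s. on $I$, for every fixed $\tau\in(0,1)$. Since $\mathbb P(I\mid\mathcal F_i)\to1$, the conditional probabilities of $\{W_{i+1}\le W_i\}$ and $\{Z_{i+2}\le Z_{i+1}\}$ tend to $0$. Restricting them to $\{W_i\ge w_i(\tau)\}$ and $\{W_i\le w_i(\tau)\}$, respectively, gives
$$\int_{-\infty}^{w_i(\tau)}q_{i+1}\to0,\qquad p_{w_i(\tau)}^{i+1}\{\le Z_{i+1}\}\to0. \tag{7}$$

*Step 1: The densities spread out.* For $F\in\mathcal E$ and $v\le u$,
$$\frac{q_j^F(v)}{q_j^F(u)}=\sum_kp_v^F(k)e^{(k-j-1)(u-v)}\ge p_v^F\{>j\}. \tag{8}$$
This inequality is where $r=1$ is essential.

Let $\omega_i=w_i(\frac12)-w_i(\frac14)$. Some $u\in[w_{i+1}(\frac14),w_{i+1}(\frac12)]$ has $q_{i+1}(u)\ge1/(4\omega_{i+1})$. For large $i$, (7) gives $u>w_i(\frac12)$. Then (7) and (8) give $q_{i+1}\ge1/(8\omega_{i+1})$ throughout $[w_i(\frac14),w_i(\frac12)]$. Integrating and using (7) again, we obtain
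$$\omega_i/\omega_{i+1}\to0,\quad\text{and hence}\quad\omega_i\to\infty. \tag{9}$$

*Step 2: One term dominates.* Put $k=Z_i+1$, and define $u_-<u_+$ by $p_{u_-}^i\{<k\}=p_{u_+}^i\{>k\}=\frac12$.

The ratio $B(u)=p_u^i\{>k\}/p_u^i(k)$ satisfies $B(u+s)\ge e^sB(u)$ for $s\ge0$. For $u\ge u_+$, we also have $B(u)\le1/p_u^i(k)\le2B(u)$. Hence $q_i(u+s)\le2e^{-s}q_i(u)$ there, and $q_i$ has mass at most $2e^{-s}$ above $u_++s$. The same bound holds below $u_--s$. By (9), $u_+-u_-\to\infty$.

The odds of $\{>k\}$ have logarithmic derivative at least $1$ in $u$, and those of $\{<k\}$ have logarithmic derivative at most $-1$. Therefore
$$1-p_u^i(k)\le e^{u_--u}+e^{u-u_+}\qquad(u_-\le u\le u_+).$$
Thus $l_i\ge u_+-u_--2\to\infty$, and $\sup q_i\le1/l_i\to0$. Together with the tail bounds, this shows that $w_i(\tau)-u_-\to\infty$ and $u_+-w_i(\tau)\to\infty$. We obtain the first limit in
$$p_{w_i(\tau)}^i(Z_i+1)\to1,\qquad p_{w_{i-1}(\tau)}^i(Z_i+1)\to1. \tag{10}$$
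For the second, (7) excludes values at most $Z_i$. It also gives $w_{i-1}(\tau)<w_i(\tau)$ for large $i$, so the first limit and stochastic monotonicity exclude values above $Z_i+1$.

By log-concavity, $p_u^i(Z_i+1)\to1$ uniformly on $[w_{i-1}(\frac12),w_i(\tau)]$. This interval has $q_i$-mass $\tau-o(1)$, so its length is asymptotic to $\tau l_i$. In particular $\omega_i\sim l_i/4$, and (9) gives $l_{i-1}=o(l_i)$. Summing the lengths for $\tau=\frac12$ gives $w_{i-1}(\frac12)=O(l_{i-1})$. Consequently,
$$w_i(\tau)\sim\tau l_i. \tag{11}$$

*Step 3: Eventually no integer is skipped.* By (10) and bounded convergence,
$$\zeta_i:=\mathbb P(Z_{i+2}=Z_{i+1}+1\mid\mathcal F_i)=\int_0^1p_{w_i(\tau)}^{i+1}(Z_{i+1}+1)\,d\tau\to1.$$
Lévy's theorem, applied to $\zeta_i\mathbf 1_I$, gives $\mathbb E[\zeta_i\mid\mathcal F_{i-1}]\to1$. Since also $\zeta_{i-1}\to1$, we get $\mathbb P(Z_{i+2}=Z_i+2\mid\mathcal F_{i-1})\to1$.

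The conditional law of $Z_{i+2}$ is the same given $\mathcal F_{i-1}$ as given $\mathcal F_i$, because it depends only on $Z_i$. For large $i$, this law gives mass greater than $\frac12$ to each of $Z_{i+1}+1$ and $Z_i+2$. Hence $Z_{i+1}=Z_i+1$ for all large $i$.

*Step 4: Growth.* Fix a path with all these properties, and write $j=Z_i+1=Z_{i+1}$. This runs through all large integers. By (11),
$$c_j=l_i\int q_i(u)e^u\,du\ge\tfrac12l_ie^{w_i(1/2)}\ge e^{l_i/3}. \tag{12}$$
By (10), the term of degree $j+1$ in $f_{i+1}$ exceeds the term of degree $j$ at $t=e^{w_i(\tau)}$. Apply (2) to $f_{i+1}$, and then use (11) and (12):
$$l_{i+1}=L_{j+1}(f_{i+1})\ge c_je^{-w_i(\tau)}\ge c_je^{-2\tau l_i}\ge c_j^{1-6\tau}.$$
Using (12) at the next index gives $c_{j+1}\ge\exp(c_j^{1-6\tau}/3)$ for large $j$. Since $c_j\to\infty$ by (12) and $\tau$ is arbitrary, the proposition follows. ∎

## Appendix C: Proof of Theorem 2

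For $F=\sum a_jt^j\in\mathcal E$ and $k\ge1$, set
$$G_k(F)=\log\frac{a_k^2}{a_{k-1}a_{k+1}},\qquad t_k(F)=\sqrt{a_{k-1}/a_{k+1}}.$$
Part (d) of the next lemma is the classical dominant-term argument; compare Hutchinson [11].

**Lemma 2.** Suppose $G_k\ge0$ for every $k$.

(a) $|L_k-G_k|\le3$.

(b) If $k\ge2$ and $G=\min(G_{k-1},G_k,G_{k+1})\ge3$, then $L_k=G_k(1+O(e^{-G/2}))$, with an absolute constant.

(c) If $F$ has the form (1), then $L_k\ge1/k$.

(d) If $G_k\ge3$, then $F$ has exactly $k$ zeros in $|t|<t_k$ and none on $|t|=t_k$.

*Proof.* Put $t=e^u$, $x=a_{k-1}/(a_kt)$ and $y=a_{k+1}t/a_k$, so that $xy=e^{-G_k}$. Log-concavity of the coefficients gives
$$1+x+y\le\frac1{p_u^F(k)}\le1+\sum_{i\ge1}(x^i+y^i). \tag{13}$$

(a) Integrating $p_u^F(k)\le\min(1,1/x,1/y)$ gives $L_k\le G_k+2$. Integrating $p_u^F(k)\ge1-\frac x{1-x}-\frac y{1-y}$ over $\{x,y\le1/e\}$ gives $L_k\ge G_k-3$.

(b) The $i$th summand in (13) may now be multiplied by $e^{-(i-1)G}$. On $\{x,y\le e^{G/2}\}$, it follows that $1/p_u^F(k)=(1+x)(1+y)(1+O(e^{-G/2}))$. The complement contributes $O(e^{-G/2})$ both to $L_k$ and to
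$$\int_{\mathbb R}\frac{du}{(1+x)(1+y)}=\frac{G_k}{1-e^{-G_k}}.$$

(c) By Newton's inequalities, $(j!a_j)$ is log-concave for every function (1). In particular, such a function has all $G_k>0$. For some $s>0$, we have $j!a_j\le k!a_ks^{j-k}$ for all $j$. Thus $p_u^F(k)\ge e^{-st}(st)^k/k!$, whose integral in $u$ is $1/k$.

(d) On $|t|=t_k$, the sum in (13) is less than $1$ in absolute value. Apply Rouché's theorem. ∎

We also use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of $\mathbb R^{\mathbb N}$, with the product topology, has a fixed point.

Put $c_0=b_1$ and $c_k=b_{k+1}-b_k$. Given numbers $\eta_k\in[-3,3]$ for $k\ge1$, define
$$\ell_1=\log(1/s),\qquad\ell_{k+1}=\ell_k+c_{k-1}e^{-\ell_k}-\eta_k.$$
We claim that $1\le\ell_k\le\log(c_{k-1}/6)$ for every $k$. This holds for $k=1$. If it holds for $k$, then $\ell_{k+1}\ge\ell_k+3$. Since $b_k\ge50$ and $c_k\ge e^{b_k}/2$, we also have
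$$\ell_{k+1}\le\log(b_k/6)+b_k/e+3\le b_k-3\le\log(c_k/6).$$

Let $F_\eta=\sum_{k\ge0}e^{-\ell_1-\cdots-\ell_k}t^k$. Its coefficients are at most $e^{-k^2}$, and $G_k(F_\eta)=\ell_{k+1}-\ell_k\ge3$. By Lemma 2(a), the map
$$\eta\mapsto\big(L_k(F_\eta)-G_k(F_\eta)\big)_{k\ge1}$$
preserves the cube of admissible $\eta$. It is continuous by dominated convergence. At a fixed point, $L_k(F_\eta)=c_{k-1}e^{-\ell_k}$, so (2) gives $c_{k-1}(F_\eta)=c_{k-1}$.

By Lemma 2(d), there is exactly one zero in each region $t_{k-1}<|t|<t_k$, where $t_0=0$. This zero is real by conjugation symmetry, and hence negative. Since $F_\eta$ has order zero, Hadamard's theorem gives $F_\eta=\prod_k(1+\theta_kt)$. Its linear coefficient is $s$, and $1/\theta_k<t_k\le e^{\ell_{k+1}}\le b_{k+1}$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Proposition 3

Let $f$ encode the model. Under (6),
$$\theta_1\cdots\theta_k\le a_k\le\theta_k^kf(1/\theta_k)\le C\theta_1\cdots\theta_k.$$
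Together with Lemma 2(a), this gives
$$G_k(f)=2\gamma k+O(1),\qquad L_k(f)=2\gamma k+O(1). \tag{14}$$
Let $g=\sum a_ke^{\xi_k}t^k$ encode any model with the same moments of order $r$. For large $k$, put
$$x_k=\xi_{k-1}-\xi_k,\qquad D_k=x_{k+1}-x_k,\qquad\phi_k=\xi_k-\xi_{k-r},$$
$$y_k=e^{\phi_k}-1,\qquad J_k=y_k\phi_k\ge0.$$
By (2), $L_k(g)=e^{\phi_k}L_k(f)$. Also $D_k=G_k(g)-G_k(f)$. Lemma 2(a) and telescoping give
$$D_k=L_k(f)y_k+\varepsilon_k,\quad|\varepsilon_k|\le6,\qquad\sum_{i=1}^rD_{k-i}=x_k-x_{k-r}=\phi_{k-1}-\phi_k. \tag{15}$$

*Step 1: Preliminary bounds.* Lemma 2(c) gives $\phi_k\ge-O(\log k)$. Since $y_k>-1$, (15) implies $L_{k-1}(f)y_{k-1}\le\phi_{k-1}+O(k)$. As $\phi_{k-1}\le y_{k-1}$, the sequence $(y_k)$ is bounded. Using (15) again, together with $\sum_{i=0}^{r-1}x_{k-i}=-\phi_k$, we find
$$\phi_k=O(\log k),\qquad x_k=O(k),\qquad\sum_{i=1}^ry_{k-i}=o(1),\qquad\phi_k^2=O(\log k)J_k. \tag{16}$$
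The last estimate uses $|e^\phi-1|\ge|\phi|/(1+|\phi|)$.

*Step 2: An energy.* Define
$$E_k=\tfrac12\sum_{i=0}^{r-1}x_{k-i}^2,\qquad T_k=\sum_{i=1}^rJ_{k-i},\qquad\delta_k=\sum_{i=1}^r\varepsilon_{k-i}^2,$$
$$U_k=E_k+x_k\phi_k+\sqrt k\,J_k.$$
We have $|x_k\phi_k|\le k^{-1/4}x_k^2+k^{1/4}\phi_k^2$. So (16) gives $U_k=(1+o(1))(E_k+\sqrt kJ_k)$, and in particular $0\le U_k=O(k^2)$ for large $k$.

Direct expansion using (15) shows that
$$(E_k+x_k\phi_k)-(E_{k-1}+x_{k-1}\phi_{k-1})=D_{k-1}\phi_{k-1}-\tfrac12(\phi_k-\phi_{k-1})^2.$$
Sum this over $r$ consecutive indices. Using $|\varepsilon\phi|\le\varepsilon^2+\phi^2$ and (14)–(16), we obtain
$$U_k-U_{k-r}\ge(2\gamma-o(1))kT_k+\tfrac12\sqrt k\,J_k-\delta_k. \tag{17}$$

*Step 3: An upper bound for the energy.* The inequality $y\log(1+y)\ge y^2/(1+y/2)$, the Cauchy–Schwarz inequality and (16) give
$$\Big(\sum_{i=1}^r|y_{k-i}|\Big)^2\le(r+o(1))T_k.$$
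Let $\omega$ be the maximum minus the minimum of $x_{k-r+1},\dots,x_k$. Following the closed path $x_{k-r},\dots,x_k,x_{k-r}$, we get
$$2\omega\le\sum_{i=1}^r|D_{k-i}|+|\phi_k-\phi_{k-1}|\le(2\gamma+o(1))k\sqrt{rT_k}+|\phi_k|+\sqrt{r\delta_k}.$$
A variance is at most one quarter of the squared range, so $E_k\le r\omega^2/8+\phi_k^2/(2r)$. For each $\eta>0$ and all large $k$, it follows that
$$U_k\le\Big(\frac{r^2\gamma^2}8+\eta\Big)k^2T_k+2\sqrt k\,J_k+C_\eta\delta_k. \tag{18}$$

*Step 4: Conclusion.* Since $\gamma<8/r^3$, we can choose $\nu$ with $2<\nu<16/(r^3\gamma)$. For small $\eta$ and large $k$, (17) and (18) give
$$U_{k-r}\le(1-\nu r/k)U_k+2\delta_k\le(1-r/k)^\nu U_k+2\delta_k.$$
Because $k^{-\nu}U_k\to0$, iteration yields
$$U_k\le Ck\sup_{l\ge k}\varepsilon_l^2. \tag{19}$$

We apply (19) twice. First, $|\varepsilon_l|\le6$ gives $x_k=O(\sqrt k)$, so $G_k(g)\sim2\gamma k$. Lemma 2(b), applied to $f$ and $g$, then shows that $\varepsilon_k$ decays exponentially. By (19), so does $x_k$.

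Thus $h(k)=e^{-\xi_k}$ has a finite limit. A convergent sequence attains its maximum or its minimum, so $h$ is constant by the maximum principle. Since $f(0)=g(0)=1$, we conclude that $f=g$. ∎

## Appendix E: Proof of Proposition 4

Define a symmetric matrix $\mathbf B$ on $\mathbb R^r$ by
$$(\mathbf B\mathbf v)_i=\frac{2v_i-v_{i-1}-v_{i+1}}{2\gamma r},$$
with indices modulo $r$. Its kernel consists of the constant vectors; let $\mathbf\Pi$ be the orthogonal projector onto them. Its smallest positive eigenvalue is $\sigma=2\sin^2(\pi/r)/(\gamma r)<1$. Let $\mathbf v$ be a corresponding unit eigenvector.

Let $N$ be large. All constants below, including $c>0$, are independent of $N$. For $l\ge N$ and $k\ge0$, set
$$\mathbf P_l=\prod_{i=N+1}^l\Big(\mathbf I+\frac{\mathbf B}i\Big),\qquad\rho_l=\prod_{i=N+1}^l\Big(1+\frac\sigma i\Big)\le\Big(\frac lN\Big)^\sigma,\qquad\beta_k=\frac1N\Big(4-\frac k{Nr}\Big).$$
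For a real sequence $\xi$, write $\boldsymbol\xi_l=(\xi_{lr},\dots,\xi_{lr+r-1})$. Let $\mathcal K$ be the nonempty compact convex set defined by
$$|\xi_k|\le\beta_k\ \ (k<Nr),\qquad|\boldsymbol\xi_l|\le\frac{2\rho_l}N\ \ (l\ge N),\qquad|\boldsymbol\xi_l-\boldsymbol\xi_{l-1}|\le\frac{\rho_l}{Nl}\ \ (l>N).$$
For $\xi\in\mathcal K$, put $g=\sum a_ke^{\xi_k}t^k$. Since $|\xi_k|\le4(k+1)/N$, positivity of $G_k(f)$ and (14) give $G_k(g)\ge G_k(f)/2\ge ck$ for every $k\ge1$. We construct a self-map $\xi\mapsto\xi'$ of $\mathcal K$.

*Step 1: The coordinates $k\ge Nr$.* Put $\phi_k=\log(L_k(g)/L_k(f))$, and form blocks $\boldsymbol\phi_l$ as above. By Lemma 2(b),
$$\phi_k=\log\Big(1+\frac{2\xi_k-\xi_{k-1}-\xi_{k+1}}{G_k(f)}\Big)+O(e^{-ck}).$$
Expand the logarithm, and use (14) and the bounds defining $\mathcal K$. For $l>N$, this gives
$$\mathbf R_l:=\boldsymbol\phi_l-\frac{\mathbf B\boldsymbol\xi_{l-1}}l=O\Big(\frac{\rho_l^2}{Nl^2}\Big). \tag{20}$$
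Following the Lyapunov–Perron method, define for $l\ge N$
$$\boldsymbol\xi_l'=\frac{\rho_l}N\mathbf v+\sum_{N<i\le l}\mathbf\Pi\mathbf R_i-\sum_{i>l}\mathbf P_l\mathbf P_i^{-1}(\mathbf I-\mathbf\Pi)\mathbf R_i.$$
For $i>l$, the matrix $\mathbf P_l\mathbf P_i^{-1}(\mathbf I-\mathbf\Pi)$ has norm at most $\rho_l/\rho_i$. Each sum is thus bounded by $\rho_l\sum_{i>N}|\mathbf R_i|/\rho_i$, which is $O(\rho_l/N^2)$ because $\sigma<1$. Consequently,
$$\boldsymbol\xi_l'=\frac{\rho_l}N\big(\mathbf v+O(1/N)\big),\qquad\boldsymbol\xi_l'-\boldsymbol\xi_{l-1}'=\frac{\mathbf B\boldsymbol\xi_{l-1}'}l+\mathbf R_l\quad(l>N). \tag{21}$$
The first estimate also holds for $l=N$. Since $\rho_l/l\le1/N$, the increment has norm at most $(\sigma+O(1/N))\rho_l/(Nl)$. Both block constraints of $\mathcal K$ therefore hold for large $N$.

*Step 2: The coordinates $j<Nr$.* Let $I_j(F)=\int_0^\infty t^{j+r-1}/F(t)\,dt$, and define $\xi_j'=\log(I_j(f)/I_j(g))$.

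Since $\beta_k$ is affine in $k$, the functions $g_\pm=\sum a_ke^{\pm\beta_k}t^k$ are rescalings of $f$. A change of variable gives $I_j(g_\pm)=e^{\mp\beta_{j+r}}I_j(f)$. Put $M=(N+1)r$, and let $F^{[M]}$ be the Taylor polynomial of degree $M$. We have $|\xi_k|\le\beta_k$ for $k\le M$, so $g_-^{[M]}\le g^{[M]}\le g_+^{[M]}$ on $(0,\infty)$.

For $F\in\{g,g_+,g_-\}$, we claim that
$$I_j(F)\le I_j(F^{[M]})\le(1+O(e^{-cN}))I_j(F). \tag{22}$$
Write $a_M$, $t_M$ and $G_M$ for the quantities attached to $F$. For $t\le t_M$, log-concavity gives $F\le(1+O(e^{-G_M/2}))F^{[M]}$. For $t>t_M$, use $F^{[M]}\ge a_Mt^M$. On $[t_Me^{-G_M/4},t_M]$, (13) gives $F\le2a_Mt^M$. Since $M-j-r\ge1$, comparing the two power integrals shows that $t>t_M$ contributes at most $2I_j(F)/(e^{G_M/4}-1)$ to $I_j(F^{[M]})$. This proves (22).

It follows that $|\xi_j'|\le\beta_{j+r}+O(e^{-cN})\le\beta_j$, because $\beta_j-\beta_{j+r}=N^{-2}$.

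*Step 3: The fixed point.* The map is continuous by dominated convergence and the uniform bound (20). It therefore has a fixed point $\xi$.

Step 2 gives $c_j^{(r)}(g)=c_j^{(r)}(f)$ for $j<Nr$. By (20) and (21), $\xi_k-\xi_{k-r}=\phi_k$ for $k\ge(N+1)r$. In view of (2), this gives the same equality for $j\ge Nr$. The vector $\boldsymbol\xi_N$ is not constant by (21), so $g$ is not proportional to $f$.

*Step 4: The fixed point is a model.* There is $k_0$, independent of $N$, such that $G_k(f),G_k(g)\ge3$ for $k\ge k_0$. As in Appendix C, Lemma 2(d) shows that all zeros of $g$ outside $|t|<t_{k_0}(g)$ are negative, and that exactly $k_0$ zeros lie inside.

As $N\to\infty$, we have $g\to f$ locally uniformly. The zeros of $f$ are simple and negative. By Hurwitz's theorem and conjugation symmetry, the remaining $k_0$ zeros of $g$ are also negative for large $N$.

Since $g$ has order zero, $g/g(0)$ has the form (1) with $z=0$. By Lemma 1, it encodes a model with the same moments of order $r$ as $f$. These functions differ from $f$ and converge to it as $N\to\infty$, so infinitely many of them are distinct. ∎
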